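# Which Duplications of a Class Can Be Learned? A Characterization Assuming Subexponential Obfuscation and One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $m$-th duplication of a boolean function is the XOR of $m$ copies of it on disjoint variables. We ask for which constants $m$ the duplications of a class can be strongly learned in polynomial time from uniform random examples. The set of such $m$ is always closed under taking divisors. Assuming subexponentially secure indistinguishability obfuscation and one-way functions, we show that every divisor-closed set occurs. In particular, the XOR of three copies can be easy to learn while the XOR of two is hard. Under the same assumption we characterize which combinations of several duplications can suffice for learning.

## 1 Introduction

Boneh and Lipton [BL93], and Boneh, Lipton and Szemerédi [BLS], used the XOR Theorem of [Yao82] to amplify weak learning under the uniform distribution. Their method runs a weak learner on the XOR of many copies of the target. In this paper we ask how the difficulty of learning depends on the number of copies. We begin with their central object.

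**Definition 1** *The* $m$-th duplication *of $f:\{0,1\}^n\to\{0,1\}$ is*
$$f_m(x_1,\ldots,x_m)=f(x_1)\oplus\cdots\oplus f(x_m).$$
*An* example of width $m$ *is a pair $(x,f_m(x))$ with $x$ uniform in $\{0,1\}^{nm}$.*

One expects more copies to be harder. This is true for circuits, since fixing one argument turns an approximation of $f_{m+1}$ into an equally good one of $f_m$. With membership queries, all constant values of $m$ are equivalent. With random examples there is only one evident relation: examples of widths $a$ and $b$ can be concatenated into an example of width $a+b$. The amplification of [BLS] uses exactly this operation.

Let $R$ be a finite nonempty set of positive integers. Write $\langle R\rangle$ for the set of sums of one or more elements of $R$, with repetition allowed.

**Definition 2** *A class $\mathcal F$ is* strongly learnable from $R$ *if for every $c$ there is a polynomial time algorithm with the following property. Given independent examples of $f\in\mathcal F$ of the widths in $R$, it outputs, with probability $1-o(1)$, circuits $C_m$ for $m\in R$ such that $\Pr[C_m(x)\ne f_m(x)]\le n^{-c}$.*

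*The* spectrum *of $\mathcal F$ is the family of all such $R$. A family $\mathcal R$ of finite nonempty sets is* closed *if $R\in\mathcal R$ and $R\subseteq\langle R'\rangle$ imply $R'\in\mathcal R$.*

Learning from $\{m\}$ is ordinary strong learning of $\mathcal F_m=\{f_m: f\in\mathcal F\}$ under the uniform distribution.

Which families are spectra? If P = NP, every class of polynomial size circuits is learnable from every $R$, by finding a small circuit that fits the examples. So an assumption is needed, and we use the following one.

**Assumption A** *For some constant $0<\delta\le1$ the following both exist.*

1. *A randomized polynomial time obfuscator $\mathrm{iO}(1^\kappa,\cdot)$ whose output is always equivalent to its input circuit. For every polynomial $p$ and all large $\kappa$, obfuscations of two equivalent circuits of the same size, at most $p(\kappa)$, cannot be distinguished in size $p(\kappa)$ with advantage above $2^{-\kappa^\delta}$.*
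2. *A polynomial time function $\varphi$ that, for large $\kappa$, no circuit of size $2^{\kappa^\delta}$ inverts on random $\kappa$-bit inputs with probability above $2^{-\kappa^\delta}$.*

Such obfuscators are constructed in [JLS21] from subexponential forms of well-studied assumptions. Our main result says that concatenation accounts for every general relation between widths.

**Theorem 3** *The spectrum of every class is closed. Conversely, under Assumption A, every closed family $\mathcal R$ is the spectrum of a class $\mathcal F$ of polynomial size circuits. Moreover, for this class:*

1. *If $R\in\mathcal R$, a polynomial time algorithm recovers $f$ exactly, with probability $1-o(1)$, from examples of the widths in $R$.*
2. *If $R\notin\mathcal R$ and $m\in R$, no polynomial time algorithm given such examples achieves, for every $f\in\mathcal F$ and with probability at least $\frac12$, agreement $\frac12+n^{-m}$ with $f_m$.*

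**Corollary 4** *Under Assumption A, a set $M$ of positive integers has the form $\{m:\mathcal F_m\text{ is strongly learnable}\}$ for some class $\mathcal F$ if and only if $M$ is closed under taking divisors.*

For instance, under Assumption A there are classes for which:

- $\mathcal F_3$ is learnable and $\mathcal F_2$ is not;
- widths 2 and 3 suffice together, but neither suffices alone;
- width 7 suffices, but widths 3 and 5 together do not.

These statements concern strong learning and constant widths. The classes are artificial, and their duplications remain weakly learnable. We return to weak learning at the end of the paper.

The closest earlier work is [BL93, BLS] and its recent sharpening by Prairie and Tan [PT26]. These papers assume that the duplications can be weakly learned and deduce that the class can be strongly learned. Hardness of learning from aggregated labels has been shown for label proportions, with hypotheses of a prescribed form [FR20, GS24]. Our lower bound allows arbitrary hypotheses. Obfuscation has given counterexamples about key cycles of a given length [KRW15] and about the quantitative strength of the XOR Theorem [BIK+22]. We know of no earlier result in which learning becomes easier as copies are added.

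Our target carries an obfuscated program in its labels. The program releases the target to anyone who presents enough correctly labelled tuples of permitted widths. The difficulty is to prove security from Assumption A alone: the program accepts exponentially many inputs, and the learner may see far more examples than the program has bits. We use a short secret to change the function inside each example without changing the example's label. We then show that every accepted input exposes this secret.

Several ingredients are borrowed. Hiding a key in the examples goes back at least to [DGR99]. We use puncturing [SW14], a hybrid over the whole domain [CLTV15], and the idea of a secret lock from [GKW17, WZ17]. List recovery is used against adversarially chosen inputs in [HLR21], for a different purpose.

Section 2 contains a combinatorial lemma on recovering the secret. Section 3 uses it to prove a cryptographic statement, the Locking Theorem. Section 4 derives Theorem 3 and Corollary 4.

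## 2 The Main Lemma

Throughout, $n$ is large and logarithms are to base 2. Put
$$h=\lceil\log n\rceil,\qquad m_0=\lfloor h^{1/4}\rfloor,\qquad \lambda=\lceil(3h^2)^{1/\delta}\rceil,$$
and let $q$ be the least power of two with $q\ge\lambda^2$. For $s\in\{0,1\}^\lambda$ let $\hat s(X)=\sum_i s_iX^{i-1}\in\mathbb F_q[X]$.

Fix a set $R$, and put $r=\max R$ and $g=rm_0$. Implied constants may depend on $R$ and $\delta$. Note that $g^2\log q=o(h)$, so $2^{O(g^2\log q)}=n^{o(1)}$.

Let $t=gh(q+1)^g$. We have $qt$ *rows*, numbered $1,\ldots,qt$. Each row has a *color* in $\mathbb F_q$, and each color is used $t$ times. We need the following terms.

- A *slot* is a pair $(u,i)$, where $u$ is a row and $1\le i\le m_0$. It has the color of $u$.
- A *type* $\tau$ is a sequence whose length is in $R$ and whose entries are slots or the symbol $*$. Its *support* is the set of colors of its slots.
- A *mask* for a type of length $k$ is a pair $(c',z')$, where $c'$ is a bit and $z'\in\{0,1\}^k$ has even weight.
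- An *atom* is a tuple $(\tau,p,y,z,c)$, where $p$ is a position in the type $\tau$ and $y,z,c$ are bits. Its *value* under the mask $(c',z')$ is
$$y\oplus(c\oplus c')(z\oplus z'_p).\tag{1}$$
- A *table* $H$ gives a mask $H(\tau,\sigma)$ for each type $\tau$ and each map $\sigma$ from the support of $\tau$ to $\mathbb F_q$. If $\sigma$ is defined on a larger set, we restrict it first.

A *system of width $m$* specifies, for each row $u$, a bit $b_u$ and $m$ atoms. The $i$-th of these atoms must have $\tau_p=(u,i)$. A map $\sigma$ *satisfies* row $u$ if the values of its atoms, under the masks $H(\tau,\sigma)$, have XOR equal to $b_u$. A string $s$ is a *solution* if the map $\gamma\mapsto\hat s(\gamma)$ satisfies every row.

The number of types is $2^{O(g\log q)}$. Hence tables and systems have descriptions of length $n^{o(1)}$.

**Lemma 5** *There are a table $H$ and a circuit of size $n^{o(1)}$ with the following property. Given any system of width $m\le m_0$ with $m\notin\langle R\rangle$, the circuit outputs a list that contains all its solutions.*

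Informally, however the equations are chosen, they nearly determine $s$, and $s$ can be found much faster than by exhaustive search.

**Proof** *One row.* Give each type an independent uniform mask. We claim that a given row is then satisfied with probability at most $3/4$.

Atoms of the same type in this row have different positions, because they have different slots. So a type of length $k$ has at most $k$ atoms in the row. If equality held for every type that occurs, $m$ would be in $\langle R\rangle$. Hence some type, of length $k$, has between $1$ and $k-1$ atoms.

Fix the masks of all other types. Let $J$ be the set of positions of those atoms of this type for which $c\ne c'$. With probability at least $1/2$ over $c'$, the set $J$ is nonempty, and it is always a proper subset of $\{1,\ldots,k\}$. When $J$ is nonempty, $\bigoplus_{p\in J}z'_p$ is a uniform bit. By (1), so is the XOR of the row. This proves the claim.

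*Bundles.* The support of a row is the union of the supports of the types of its atoms. It has at most $g$ elements. A *bundle* of color $\gamma$ consists of $h$ rows of color $\gamma$, with their atoms and bits, that have a common support $\Gamma$ and pairwise no type in common. Their width must be at most $m_0$ and outside $\langle R\rangle$.

Every system in the lemma contains a bundle of each color. Indeed, there are at most $(q+1)^g$ possible supports, so $gh$ rows of color $\gamma$ have the same support. A type contains at most $r$ slots and therefore occurs in at most $r$ rows. So a row shares a type with at most $m(r-1)\le g-1$ other rows. A greedy choice now gives $h$ rows as required.

*Choosing the table.* For a bundle of color $\gamma$, let
$$L=\{\sigma(\gamma)\ :\ \sigma:\Gamma\to\mathbb F_q\text{ satisfies all rows of the bundle}\}.$$
We show that some table gives $|L|<h$ for every bundle.

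Choose all entries of $H$ independently and uniformly. Fix a bundle and maps $\sigma_1,\ldots,\sigma_h$ with distinct values at $\gamma$. Every type in the bundle has $\gamma$ in its support, and different rows have different types. Thus the $h^2$ events "$\sigma_j$ satisfies row $u$" depend on disjoint sets of entries of $H$. They all occur with probability at most $(3/4)^{h^2}$.

A row with its atoms and bit is described by $O(g^2\log q)=o(h)$ bits, so there are $2^{o(h^2)}$ bundles. For each bundle there are at most $q^{gh}=2^{o(h^2)}$ choices of the maps. A union bound shows that a suitable $H$ exists.

*Decoding.* For each color $\gamma$, find a bundle and compute its set $L_\gamma$ by trying all of the at most $q^g$ maps. Every solution $s$ has $\hat s(\gamma)\in L_\gamma$ for all $\gamma$.

We finish with the interpolation method of [Sud97]. There are fewer than $qh$ pairs $(\gamma,v)$ with $v\in L_\gamma$. By linear algebra, find a nonzero polynomial $Q(X,Y)$ that vanishes on all of them, with degree below $q/2$ in $X$ and at most $2h$ in $Y$. For a solution $s$, the polynomial $Q(X,\hat s(X))$ has $q$ roots and degree below $q/2+2h\lambda\le q$. It is therefore zero, and $Y-\hat s(X)$ divides $Q$.

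Bivariate polynomials over $\mathbb F_q$ can be factored deterministically in time polynomial in $q$ and the degree [Len85]. Factoring $Q$ gives at most $2h$ candidates for $s$. All steps have size $n^{o(1)}$. □

## 3 Proof of the Locking Theorem

From now on $n$ is even. Two distributions are *indistinguishable* if circuits of size $\mathrm{poly}(n)$ have advantage $n^{-\omega(1)}$. A random bit $b$ has *bias* $\beta$ if $\mathbb E[(-1)^b]=\beta$.

**Theorem 6 (Locking Theorem)** *Suppose Assumption A holds. Let $\mathcal R$ be a closed family and let $\beta\in\{0,2^{-h}\}$. There is a distribution on pairs $(E,P)$ of polynomial size circuits, with $E:\{0,1\}^n\to\{0,1\}$, such that:*

*(a) With probability $1-o(1)$, for every setting of the last $n/2$ variables, the bias of $E$ over the other variables is within $2^{-h-1}$ of $\beta$.*

*(b) For each $R\in\mathcal R$ there is a polynomial time algorithm that, for every pair in the support, outputs $E$ with probability $1-o(1)$, given $P$ and examples of $E$ of the widths in $R$.*

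*(c) Let $R\notin\mathcal R$ and let $N$ be polynomial in $n$. Then $P$, together with $N$ examples of $E$ of each width in $R$, is indistinguishable from the following. The circuit $P$ is replaced by an obfuscation of the circuit that always outputs $\perp$. The inputs of the examples are uniform. Each label of width $m$ is an independent bit of bias $\beta^m$.*

**Proof** We use a puncturable pseudorandom function $\Phi_K:\{0,1\}^n\to\{0,1\}^n$ with key length $\kappa$. Puncturable means that, for any set $Z$ of constantly many points, one can derive a key that evaluates $\Phi_K$ outside $Z$, while the values on $Z$ remain pseudorandom given that key.

Assumption A yields such a function [HILL99, GGM86, BW13]. After decreasing $\delta$, both its pseudorandomness and its punctured security hold against size $2^{\kappa^\delta}$ with advantage $2^{-\kappa^\delta}$. We take $\kappa=\lceil n^{2/\delta}\rceil$ for $\Phi$ and for iO, so these advantages are at most $2^{-n^2}$. Circuits are padded before obfuscation, as specified at the end of the proof.

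**The construction.** Let $C_K(x)=1$ if the first $h+1$ bits of $\Phi_K(x)$, read as an integer, are less than $2^h(1-\beta)$. If $\Phi_K$ were truly random, these values would be independent bits of bias $\beta$. Set $E=\mathrm{iO}(C_K)$.

The *tag* of $x\in\{0,1\}^n$ is its first $2h$ bits, read as a pair in $\{1,\ldots,2^h\}^2$. Define a circuit $V[E]$ as follows. Its input is a set $S\subseteq\{1,\ldots,m_0\}$ and, for each $m\in S$ and $1\le u\le2^h$, points $x_{m,u,1},\ldots,x_{m,u,m}$ and a bit $b_{m,u}$. It checks that

1. $S\in\mathcal R$, and each $x_{m,u,i}$ has tag $(u,i)$;
2. $b_{m,u}=\bigoplus_{i=1}^mE(x_{m,u,i})$ for all $m$ and $u$.

If both checks pass it outputs the description of $E$. Otherwise it outputs $\perp$. There are at most $n$ sets $S$, so membership in $\mathcal R$ can be tabulated. Set $P=\mathrm{iO}(V[E])$.

**Parts (a) and (b).** For a truly random function, (a) follows from Hoeffding's inequality. The property can be tested from the truth table in size $2^{O(n)}$, so it also holds for $\Phi_K$.

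For (b), an example of width $m$ has tags $(u,1),\ldots,(u,m)$ with probability $2^{-2hm}\ge(2n)^{-2m}$. Polynomially many examples therefore supply one such example for every $m\in R$ and every $u$, with probability $1-o(1)$. For large $n$ we have $\max R\le m_0$, and $P$ returns $E$ on this input.

**Part (c).** Fix $R\notin\mathcal R$, and let $H$ be the table of Lemma 5. We first describe another way to generate $E$.

Let $\pi$ be a pseudorandom permutation of $\{0,1\}^n$, built from $\Phi$ with independent keys by three Feistel rounds [LR88]. Both $\pi$ and $\pi^{-1}$ have polynomial size circuits. Cut the sequence $\pi(0),\pi(1),\ldots,\pi(2^n-1)$ into consecutive *blocks*, whose lengths cycle through $R$. Complete the last block with dummy points if necessary.

The *type* of a block is the sequence of tags of its points. Here a dummy point, or a tag that is not a slot, is recorded as $*$. From $x$ we can efficiently compute the number of its block, its position there, and the type of the block.

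For $k\in R$, let $\mu$ be the distribution of $k$ independent bits of bias $\beta$. Let $\bar\mu(y)$ be the average of $\mu$ over the strings with the same parity as $y$. Thus $\bar\mu(y)=2^{-k}(1\pm\beta^k)$. Define
$$\nu=2\mu-\bar\mu .$$
For large $n$ we have $2(1-\beta)^k\ge1+\beta^k$, so $\nu$ is a probability distribution. It gives each parity the same probability as $\mu$ does. Its values are multiples of $2^{-(h+1)k}$, so it can be sampled exactly from $O(h)$ random bits.

Choose independently $y\sim\nu$, a uniform even weight string $z$, and a uniform bit $c$. For any fixed mask $(c',z')$, consider the string
$$y\oplus(c\oplus c')(z\oplus z').\tag{2}$$
It has distribution $\frac12\nu+\frac12\bar\mu=\mu$. Its parity equals that of $y$, whatever the mask is.

For a key $K'$ and $s\in\{0,1\}^\lambda$, define the circuit $C_{K',s}$ as follows. For block number $a$, of type $\tau$, it samples $y(a),z(a),c(a)$ as above, using $\Phi_{K'}(a)$ as the random bits. Its values on the block are the coordinates of (2), with the mask $H(\tau,\hat s)$.

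**Claim 7** *For fixed $\pi$ and $s$, and random $K,K'$, the circuits $\mathrm{iO}(C_K)$ and $\mathrm{iO}(C_{K',s})$ are indistinguishable.*

Let $D_a$ follow $C_{K',s}$ on blocks numbered below $a$, and $C_K$ on the others. The first and last of these circuits are equivalent to $C_K$ and $C_{K',s}$.

To compare $D_a$ with $D_{a+1}$, puncture $K$ at the points of block $a$, puncture $K'$ at $a$, and hardwire the values on that block. The resulting circuit is equivalent to $D_a$ or to $D_{a+1}$, according to which values are hardwired. By punctured security, either set of values can be replaced by a fresh sample from $\mu$, ignoring dummy coordinates.

Each step thus costs advantage $O(2^{-n^2})$, and there are at most $2^n$ steps. This proves Claim 7.

We also need a test that recognizes $s$ and can be disabled unnoticed. The construction is the standard combination of hashing and a hard-core bit, as in [HILL99].

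**Claim 8** *There is a joint distribution of a uniform $s\in\{0,1\}^\lambda$ and circuits $T,T'$ of size $\mathrm{poly}(\lambda)$ such that $T$ and $T'$ are indistinguishable. With probability at least $1-2^{-h^2}$, the circuit $T$ accepts exactly $s$ and $T'$ accepts nothing.*

Let $v=\varphi(s)$ and $d=\lceil\log|\varphi^{-1}(v)|\rceil$, where preimages are taken in $\{0,1\}^\lambda$. Choose a random $(d+h^2)\times\lambda$ matrix $A$ and a random vector $e$ over $\mathbb F_2$. The circuit $T$ accepts $s'$ if
$$\varphi(s')=v,\qquad As'=As,\qquad e\cdot s'=e\cdot s .$$
The circuit $T'$ is the same, with the hardwired bit $e\cdot s$ flipped. Except with probability $2^{-h^2}$, only $s$ meets the first two conditions.

Suppose $T$ and $T'$ can be distinguished. By the Goldreich–Levin theorem [GL89], a circuit of size $\mathrm{poly}(n)$ then finds $s$ from $(v,A,As)$ with probability $\varepsilon\ge n^{-O(1)}$, for infinitely many $n$.

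By the leftover hash lemma [HILL99], the first $\max(0,d-h^2)$ bits of $As$ are jointly within $2^{-h^2/2}$ of uniform, given $v$ and $A$. So if these bits are replaced by uniform ones, then with probability at least $\varepsilon-2^{-h^2/2}$ some setting of the remaining bits makes the circuit output a preimage of $v$. At most $2h^2$ bits remain. Guessing $d$ and all of $As$ at random therefore inverts $\varphi$ with probability at least
$$\frac{(\varepsilon-2^{-h^2/2})\,2^{-2h^2}}{\lambda+1}>2^{-3h^2}\ge2^{-\lambda^\delta}.$$
This contradicts Assumption A and proves Claim 8.

We now pass from the first distribution in (c) to the second in six steps.

*Step 1.* Use the first $N|R|$ blocks as the inputs of the examples. There are $N$ of each length. So far $\pi$ is used nowhere else, and polynomially many values of $\pi$ are indistinguishable from independent uniform points.

*Step 2.* Draw $(s,T,T')$ as in Claim 8, and replace $E$ by $\mathrm{iO}(C_{K',s};\omega)$, where $\omega$ denotes the coins of the obfuscator. The program and the labels are efficiently computed from $E$ and $\pi$, so Claim 7 applies. The label of block $a$ is now the parity of $y(a)$. **It does not depend on $s$.**

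*Step 3.* Replace $V[E]$ by a circuit $V'[T]$. This circuit contains $\pi,K',H,\omega$ and $T$, and has no other information about $s$. It works as follows.

- Perform check 1, and output $\perp$ if it fails.
- Take the least $m\in S$ outside $\langle R\rangle$. There is one, because $S\in\mathcal R$, $R\notin\mathcal R$, and $\mathcal R$ is closed.
- Form a system of width $m$. For each row $u\le qt$, use the bit $b_{m,u}$. If $x_{m,u,i}$ is at position $p$ of block $a$, of type $\tau$, let the $i$-th atom be $(\tau,p,y(a)_p,z(a)_p,c(a))$.
- Run the circuit of Lemma 5. If $T$ accepts no string on the list, output $\perp$.
- Otherwise let $s'$ be the first accepted string. Compute $E'=\mathrm{iO}(C_{K',s'};\omega)$, and output the value of $V[E']$ on the given input.

The system is well formed, since $qt\le2^h$ and check 1 gives $\tau_p=(u,i)$.

Suppose $T$ accepts exactly $s$. We show that $V'[T]$ and $V[E]$ are equivalent. Whenever $V'[T]$ reaches its last line, $E'=E$ and the outputs agree. At any earlier exit it outputs $\perp$. So it is enough to show that the last line is reached on every input for which $V[E]$ outputs $E$.

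Take such an input. By (1) and (2), the value of the atom of $x_{m,u,i}$ under $H(\tau,\hat s)$ is $E(x_{m,u,i})$. Check 2 then says that $s$ is a solution of the system. By Lemma 5, $s$ is on the list, and the last line is reached.

The security of iO now justifies this step, with all other random choices fixed as advice to the distinguisher.

*Step 4.* Replace $T$ by $T'$. After Step 3, the program and the examples can be generated from $T$ in size $\mathrm{poly}(n)$, without $s$. So Claim 8 applies.

*Step 5.* Except with probability $2^{-h^2}$, the circuit $V'[T']$ always outputs $\perp$. By the security of iO, replace it by a fixed circuit that does so.

*Step 6.* The program no longer contains $\pi$ or $K'$. Replace $\Phi_{K'}$ by a random function, and the values of $\pi$ by independent uniform points. A label of width $m$ is now the parity of an independent sample from $\nu$, so it has bias $\beta^m$. This is the second distribution in (c).

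**Padding.** The construction must not depend on $R$ or $N$. No circuit obfuscated above depends on $N$. The set $R$ affects their sizes only through constant factors and components of size $n^{o(1)}$.

Hence one polynomial bounds the sizes of $C_K$, $C_{K',s}$ and all circuits in Claim 7, for every fixed $R$ and all large $n$. Pad them to that size. This fixes a polynomial bound on the size of $E$ and on the cost of computing $E'$. A second polynomial then bounds $V[E]$, $V'[T]$ and $V'[T']$ in the same sense. Pad these, and the circuit of Step 5, to that size. □

## 4 Application to learning

To prove Theorem 3 we must deliver $P$ to the learner through the labels. Writing it on a reserved part of the domain would fail. If $f$ is known on a set of inverse polynomial density, then an example of width $m$ with $m-1$ points in that set is an example of width 1. We instead spread $P$ over the whole domain and use $E$ itself as noise. This is why Theorem 6 allows a nonzero bias.

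**Proof of Theorem 3** *Spectra are closed.* Let $\mathcal F$ be strongly learnable from $R$, and let $R\subseteq\langle R'\rangle$. By concatenation, examples of the widths in $R'$ give examples of the widths in $R$. So for some $m\in R$ we can learn a circuit $C$ with error at most $n^{-c-2}$ for $f_m$.

Pick $y_2,\ldots,y_m$ at random and put $D(x)=C(x,y_2,\ldots,y_m)$. By Markov's inequality, with probability at least $1-1/n$, the circuit $D$ is within $n^{-c-1}$ of $f$ or of its complement. For each $k\in R'$, the $k$-th duplication of $D$ is then within $kn^{-c-1}\le n^{-c}$ of $f_k$ or of its complement. One example of width $k$ decides which, with probability $1-o(1)$.

*The class.* Given a closed family $\mathcal R$, apply Theorem 6 with $\beta=2^{-h}$. Let $w=w_0w_1\cdots w_{2^\ell-1}$ be the bit $0$ followed by a padded description of $P$, where $\ell=O(\log n)$. Let the *address* $j(x)$ be the number given by the last $\ell$ bits of $x$. Define
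$$f(x)=E(x)\oplus w_{j(x)}.$$
For large even $n$, let $\mathcal F$ contain these functions for all pairs $(E,P)$ in the support that have the property in (a). They have polynomial size circuits. Anyone who knows $P$ can convert examples of $f$ into examples of $E$ of the same width, and conversely.

*Learning when $R\in\mathcal R$.* Let $\beta_j$ be the bias of $E$ on the points with address $j$. By (a), $\beta_j\ge\beta/2$. Pick $m\in R$. Conditioned on the addresses being $(j,0,\ldots,0)$, the label of an example of width $m$ has bias
$$(-1)^{w_j}\beta_j\beta_0^{m-1}.$$
The condition has probability $2^{-\ell m}$, and the bias has magnitude at least $(\beta/2)^m$. Both are inverse polynomial. Majority votes over polynomially many examples therefore recover all of $w$, and hence $P$, with probability $1-o(1)$.

Now convert fresh examples into examples of $E$ and apply (b). This gives $E$, and with it an exact circuit for $f$.

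*Hardness when $R\notin\mathcal R$.* Suppose an algorithm achieves agreement $\frac12+n^{-m}$ with $f_m$ as in part 2 of the theorem. We distinguish the two distributions in (c).

Given a program and examples, form $w$ from the program. XOR each label with the bits $w_{j(x_i)}$ of its points. Run the algorithm on these examples, within its time bound. Test its hypothesis on $n^{2m+1}$ further examples of width $m$, converted in the same way. Accept if the observed agreement is at least $\frac12+\frac34n^{-m}$.

Under the first distribution, the target is in $\mathcal F$ with probability $1-o(1)$. By Hoeffding's inequality we accept with probability at least $\frac12-o(1)$.

Under the second distribution, each test label contains a fresh independent bit of bias $\beta^m\le n^{-m}$. Any hypothesis matches it with probability at most $\frac12+\frac12n^{-m}$, so we accept with probability $o(1)$.

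This contradicts (c). In particular $R$ is not in the spectrum, and the spectrum of $\mathcal F$ is exactly $\mathcal R$. □

**Proof of Corollary 4** If $a$ divides $m$ then $\{m\}\subseteq\langle\{a\}\rangle$, so the condition is necessary. Conversely, let $M$ be closed under divisors. The family $\{R:\langle R\rangle\cap M\ne\emptyset\}$ is closed, and it contains $\{m\}$ exactly when $m\in M$. Apply Theorem 3. □

The three examples in the introduction come from this family, with $M=\{1,3\}$, $\{1,5\}$ and $\{1,7\}$ respectively.

Finally, consider weak learning. The string $w$ can be recovered from examples of any constant width $m$, and it predicts $f_m$ with advantage at least $\frac12(\beta/2)^m$. So every duplication of our class by a constant is weakly learnable. If the learner is handed $P$ as side information, we can instead take $\beta=0$. Theorem 6 then gives exact learning for $R\in\mathcal R$ and pseudorandom labels for $R\notin\mathcal R$. We do not know whether every closed family can be obtained for weak learning without side information.

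## References

[BIK+22] S. Badrinarayanan, Y. Ishai, D. Khurana, A. Sahai, D. Wichs, "Refuting the dream XOR lemma via ideal obfuscation and resettable MPC", in ITC 2022.

[BL93] D. Boneh, R. Lipton, "Amplification of weak learning under the uniform distribution", in COLT 1993.

[BLS] D. Boneh, R. Lipton, E. Szemerédi, "Amplification of weak learning under the uniform distribution", manuscript extending [BL93].

[BW13] D. Boneh, B. Waters, "Constrained pseudorandom functions and their applications", in ASIACRYPT 2013.

[CLTV15] R. Canetti, H. Lin, S. Tessaro, V. Vaikuntanathan, "Obfuscation of probabilistic circuits and applications", in TCC 2015.

[DGR99] S. Decatur, O. Goldreich, D. Ron, "Computational sample complexity", SIAM J. Computing 29(3), 1999.

[FR20] B. Fish, L. Reyzin, "On the complexity of learning from label proportions", arXiv:2004.03515.

[GGM86] O. Goldreich, S. Goldwasser, S. Micali, "How to construct random functions", J. ACM 33(4), 1986.

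[GKW17] R. Goyal, V. Koppula, B. Waters, "Lockable obfuscation", in FOCS 2017.

[GL89] O. Goldreich, L. Levin, "A hard-core predicate for all one-way functions", in STOC 1989.

[GS24] V. Guruswami, R. Saket, "Hardness of learning Boolean functions from label proportions", arXiv:2403.19401.

[HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby, "A pseudorandom generator from any one-way function", SIAM J. Computing 28(4), 1999.

[HLR21] J. Holmgren, A. Lombardi, R. Rothblum, "Fiat–Shamir via list-recoverable codes", in STOC 2021.

[JLS21] A. Jain, H. Lin, A. Sahai, "Indistinguishability obfuscation from well-founded assumptions", in STOC 2021.

[KRW15] V. Koppula, K. Ramchen, B. Waters, "Separations in circular security for arbitrary length key cycles", in TCC 2015.

[Len85] A. K. Lenstra, "Factoring multivariate polynomials over finite fields", JCSS 30(2), 1985.

[LR88] M. Luby, C. Rackoff, "How to construct pseudorandom permutations from pseudorandom functions", SIAM J. Computing 17(2), 1988.

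[PT26] A. Prairie, L.-Y. Tan, "Boosting with list-decodable codes", arXiv:2607.05791.

[Sud97] M. Sudan, "Decoding of Reed Solomon codes beyond the error-correction bound", J. Complexity 13(1), 1997.

[SW14] A. Sahai, B. Waters, "How to use indistinguishability obfuscation: deniable encryption, and more", in STOC 2014.

[WZ17] D. Wichs, G. Zirdelis, "Obfuscating compute-and-compare programs under LWE", in FOCS 2017.

[Yao82] A. C. Yao, "Theory and applications of trapdoor functions", in FOCS 1982.
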